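# SHARP CONVERGENCE ESTIMATES FOR THE NONLINEAR TRANSFORMATION METHOD FOR SUMS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Eydeland's procedure, which minimizes $\Phi=\sum f_i$ on a convex set by successively minimizing $\sum g_i(f_i(x))/g_i'(f_i(x^k))$. The $f_i$ are assumed convex and non-negative. The $g_i$ are convex and continuously differentiable, with $g_i'(f_i(x))$ bounded below by a positive constant. Under these assumptions alone we prove an explicit estimate of $\Phi(x^k)-\inf\Phi$.

If the $g_i'$ are Hölder continuous with exponent $\nu$, the estimate is $O(1/k)$ for $\nu\ge 1/3$ and $O(k^{-2\nu/(1-\nu)})$ for $\nu<1/3$. The usual majorization argument gives $O(k^{-\nu})$. If $\nu>1/3$, the error is $o(1/k)$ and the weights $1/g_i'(f_i(x^k))$ converge. For every $\nu<1/3$, finite-dimensional examples show that the exponent $2\nu/(1-\nu)$ cannot be increased and that the weights and iterates may diverge.

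AMS Subject Classifications: 90C25, 65K05

Key Words: Convex minimization, transformation of the objective function, iterative reweighting, worst-case rate of convergence

## SIGNIFICANCE AND EXPLANATION

Reweighting methods replace a difficult minimization problem by a sequence of simpler ones. Their speed is usually estimated from the error made in one replacement, and such estimates deteriorate as soon as that error fails to have a Lipschitz gradient. For sums of convex functions with bounded weights, we show that much less smoothness suffices. We also determine how the worst-case speed depends on the smoothness.

---

**1.** This paper concerns the problem of finding

$$\inf_{x\in D}\Phi(x),\qquad \Phi(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)\ge0, \tag{1}$$

where $D\subset R^n$ is convex. Eydeland [4] chooses convex functions $g_i$ for which the compositions $g_i(f_i(x))$ are simple, and minimizes a weighted sum of these compositions at every step. The choice $g_i(\alpha)=\alpha^2$ gives Weiszfeld's algorithm and iteratively reweighted least squares.

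Theorems 1 and 2 of [4] assert that $\Phi(x^k)$ decreases to the infimum when the $g_i'$ are merely continuous and bounded away from zero. They give no rate. Lemma 3 of [4] gives $O(1/k)$ if the infimum is attained, the $f_i$ are convex, and the $g_i$ satisfy special conditions. Later $O(1/k)$ estimates, due to Beck [1], Mairal [8] and Hong, Wang, Razaviyayn and Luo [6], require a Lipschitz gradient for a part of the auxiliary function or for its error.

When the $g_i'$ are only $\nu$-Hölder, the majorization argument of [4], [8] bounds the error $\mu^k$ through

$$\mu^{k+1}\le\min_{0\le\tau\le1}\,[(1-\tau)\mu^k+C\tau^{1+\nu}].$$

This gives $O(k^{-\nu})$, as for the conditional gradient method [9]. We know of no better earlier estimate for this class of transformations.

In Section 2 we obtain, for convex $f_i$, an estimate valid for all the transformations admitted in Theorems 1 and 2 of [4]. The infimum need not be attained, and the level sets need not be bounded. Section 3 treats convergence of the weights and of the iterates. Sections 4 and 5 show that the estimate is sharp, first in high dimension and then, as regards the exponent, for a single problem. In Section 6 we construct divergent iterates. The superscripts $k$, $j$ and $N$ on sequences are iteration numbers.

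**2.** We assume that for $i=1,\dots,m$

$$\begin{aligned}&f_i \text{ is convex, finite and non-negative on } D,\\ &g_i\in C^1[0,\infty)\text{ is convex},\qquad g_i'(f_i(x))\ge\delta>0\quad\text{for }x\in D.\end{aligned}\tag{2}$$

The procedure is

$$x^0\in D,\qquad x^{k+1}\in\operatorname*{Arg\,min}_{x\in D}\sum_{i=1}^m \frac{g_i(f_i(x))}{g_i'(f_i(x^k))}. \tag{3}$$

As in [4], the minima in (3) are assumed to be attained. We write $\mu^k=\Phi(x^k)-\inf_D\Phi$.

Let $S=\{x\in D:\Phi(x)\le\Phi(x^0)\}$. Choose compact intervals $I_i\supset f_i(S)$, of lengths $r_i>0$, on which $g_i'>0$. One possible choice is $I_i=[\inf_D f_i,\ \Phi(x^0)+1]$. Put

$$R=\sum_i r_i,\qquad \Lambda=\max_i\frac{\max_{I_i}g_i'}{\min_{I_i}g_i'},\qquad \varphi_i=\ln g_i'.$$

The rate is governed by the largest rise of $\varphi_i$ over an interval on which it is steep. For $t\ge0$ define

$$\eta_i(t)=\max\{\varphi_i(b)-\varphi_i(a):\ a\le b\text{ in }I_i,\ \ r_i(\varphi_i(b)-\varphi_i(a))\ge t(b-a)\}. \tag{4}$$

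This function is non-increasing. An interval admitted in (4) has length at most $r_i\ln\Lambda/t$. Hence $\eta_i(t)\to0$ as $t\to\infty$, by uniform continuity.

**Theorem 1.** *Under the conditions (2), every sequence generated by (3) satisfies, for $N\ge1$,*

$$\mu^N\le\frac{2R\ln\Lambda}{N+1}+\frac{\Lambda}{N(N+1)}\sum_{k=1}^N k\sum_{i=1}^m r_i\,\eta_i\Big(\frac{k-1}2\Big)^2. \tag{5}$$

*In particular $\mu^N\downarrow0$. Suppose moreover that, for some $0<\nu\le1$ and all $i$,*

$$|\varphi_i(b)-\varphi_i(a)|\le A\,(|b-a|/r_i)^\nu,\qquad a,b\in I_i. \tag{6}$$

*Then, with $C$ depending only on $A$ and $\nu$,*

$$\mu^N\le \begin{cases}CR\,N^{-1},&\nu\ge1/3,\\ CR\,N^{-2\nu/(1-\nu)},&\nu<1/3.\end{cases} \tag{7}$$

**Proof.** Set

$$\beta_i^k=f_i(x^k),\qquad y_i^k=\varphi_i(\beta_i^k),\qquad u_i^k=y_i^k-y_i^{k-1},\qquad \gamma_i^k=e^{u_i^k}-1.$$

Let $z\in D$ and $0<\tau\le1$. Since $f_i$ is convex and $g_i$ increases on $[\inf_Df_i,\infty)$,

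$$g_i\big(f_i(x^k+\tau(z-x^k))\big)\le g_i\big(\beta_i^k+\tau(f_i(z)-\beta_i^k)\big).$$

Divide by $g_i'(\beta_i^{k-1})$, sum over $i$, and use the minimality of $x^k$. Differentiation at $\tau=0$ gives $\sum_i(1+\gamma_i^k)(f_i(z)-\beta_i^k)\ge0$. With $f=(f_1,\dots,f_m)$, this reads

$$\Phi(x^k)-\Phi(z)\le\langle\gamma^k,f(z)-\beta^k\rangle. \tag{8}$$

For $z=x^{k-1}$ we obtain

$$\mu^{k-1}-\mu^k\ge\sum_i\gamma_i^k(\beta_i^k-\beta_i^{k-1}). \tag{9}$$

Every term on the right is non-negative because $\varphi_i$ is non-decreasing. Thus $\mu^k$ is non-increasing and $x^k\in S$.

Let $\beta^*$ be a limit point of the values of $f$ along any minimizing sequence in $S$. By (8), $\mu^k\le\langle\gamma^k,\beta^*-\beta^k\rangle$. Introduce

$$B_i(a,b)=\int_b^a(\varphi_i(s)-\varphi_i(b))\,ds\ge0,\qquad V^k=\sum_iB_i(\beta_i^*,\beta_i^k).$$

Then $0\le V^k\le R\ln\Lambda$, and direct calculation gives

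$$V^{k-1}-V^k=\langle u^k,\beta^*-\beta^k\rangle+\sum_iB_i(\beta_i^k,\beta_i^{k-1}).$$

Since $\gamma_i^k\ge u_i^k$ and $\beta_i^*-\beta_i^k\le r_i$, it follows that

$$\mu^k\le V^{k-1}-V^k+\sum_ir_i(\gamma_i^k-u_i^k). \tag{10}$$

Fix $t\ge0$ and consider one term of the last sum. If $r_i|u_i^k|\le t|\beta_i^k-\beta_i^{k-1}|$, the inequality $e^u-1-u\le u(e^u-1)$ gives

$$r_i(\gamma_i^k-u_i^k)\le t\gamma_i^k(\beta_i^k-\beta_i^{k-1}).$$

Otherwise $|u_i^k|\le\eta_i(t)\le\ln\Lambda$, and Taylor's formula gives $\gamma_i^k-u_i^k\le\Lambda\eta_i(t)^2/2$. By (9) and (10),

$$\mu^k\le V^{k-1}-V^k+t(\mu^{k-1}-\mu^k)+H(t),\qquad H(t)=\frac\Lambda2\sum_ir_i\eta_i(t)^2.$$

Taking $t=(k-1)/2$ yields

$$\frac{k+1}2\mu^k+V^k\le\frac{k-1}2\mu^{k-1}+V^{k-1}+H\Big(\frac{k-1}2\Big). \tag{11}$$

Multiply by $k$ and sum from $1$ to $N$. The terms in $\mu$ telescope, and

$$\sum_{k=1}^Nk(V^{k-1}-V^k)\le\sum_{k=0}^{N-1}V^k\le NR\ln\Lambda.$$

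This proves (5). Its right side tends to zero because $\eta_i(t)\to0$.

Condition (6) with $\nu>1/3$ implies the same condition with $\nu=1/3$, so we may assume $\nu\le1/3$. We have $\Lambda\le e^A$ and $\eta_i\le A$. For $t>0$, (4) and (6) give $\eta_i(t)\le A(\eta_i(t)/t)^\nu$, that is,

$$\eta_i(t)\le(At^{-\nu})^{1/(1-\nu)}. \tag{12}$$

Substitution in (5) gives (7). The theorem is proved.

**Remark 1.** Combining $k\mu^k$ with a distance to the solution is standard for proximal methods, see Güler [5]. The identity for $V^{k-1}-V^k$ is the three-point identity of Chen and Teboulle [3]. For $g_i(\alpha)=\alpha^2$, $V^k$ is a relative entropy. Entropy potentials are used by Iusem, Svaiter and Teboulle [7] and, for damped reweighted least squares, by Straszak and Vishnoi [11]. What we add is the treatment of the remainder in (10) by means of (4).

**Remark 2.** Theorem 1 of [4] is stated for continuous $f_i$ with a convex sum, but some further condition on the individual terms is needed. Take

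$$D=[-1,1],\quad f_1=1+2\sqrt{|x|},\quad f_2=4+x-2\sqrt{|x|},\quad g_i(\alpha)=\alpha^2,\quad x^0=0.$$

The function minimized in (3) exceeds its value at $0$ by at least $x+2|x|$. Thus $x^k=0$ for all $k$, although $\Phi(x)=5+x$.

**3.** We turn to the weights and the iterates, whose convergence is not established in [4].

**Theorem 2.** *Assume (2) and*

$$\int_0^\infty\eta_i(t)^2\,dt<\infty,\qquad i=1,\dots,m. \tag{13}$$

*Condition (13) holds if each $g_i'$ is, on $I_i$, either Hölder continuous with an exponent greater than $1/3$, or absolutely continuous with $g_i''\in L^{3/2}$. The following conclusions hold.*

*A) $\sum_k\mu^k<\infty$ and $k\mu^k\to0$.*

*B) Each sequence $g_i'(f_i(x^k))$ converges. If $g_i$ is strictly convex, then $f_i(x^k)$ converges.*

*C) Suppose also that $S$ is compact, that the $f_i$ are continuous on $S$, and that all the $g_i$ and the function $\sum_i g_i(f_i(x))$ are strictly convex. Then $x^k$ converges to a point of minimum of $\Phi$.*

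**Proof.** In the Hölder case, (13) follows from (12), which is valid for all $\nu<1$. In the absolutely continuous case, (4) gives

$$\eta_i(t)\le2\int_{I_i}\Big(\varphi_i'(s)-\frac t{2r_i}\Big)_+ds.$$

By Minkowski's integral inequality, $\|\eta_i\|_{L^2}\le2(2r_i/3)^{1/2}\int_{I_i}(\varphi_i')^{3/2}<\infty$.

Since $\{x^k\}$ is minimizing, we may take for $\beta^*$ a limit point of $\{\beta^k\}$. Put $U^k=k\mu^k/2+V^k$. Then (11) becomes

$$U^k+\tfrac12\mu^k\le U^{k-1}+H((k-1)/2).$$

The last terms are summable by (13) and monotonicity. Hence $U^k$ converges and $\sum\mu^k<\infty$. As $\mu^k$ is non-increasing, $k\mu^k\to0$. This proves A).

Consequently $V^k$ converges, and its limit is zero by the choice of $\beta^*$. Every limit point $\bar\beta$ of $\{\beta^k\}$ therefore satisfies $B_i(\beta_i^*,\bar\beta_i)=0$, which forces $\varphi_i(\bar\beta_i)=\varphi_i(\beta_i^*)$. This proves B).

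In case C), any two limit points of $\{x^k\}$ minimize $\Phi$, and $f=\beta^*$ at both. On the segment joining them, $f_i\le\beta_i^*$ by convexity, while $\sum f_i\ge\sum\beta_i^*$. So all the $f_i$ are constant there. Strict convexity of $\sum g_i(f_i(x))$ shows that the two points coincide. The theorem is proved.

**4.** To show that these results are sharp, we prescribe the iterates first and construct the problem afterwards. The interpolation of a convex function from its subgradients is classical [10, §24]. It is used systematically for worst-case examples in [12].

A *path* in $R^d$ consists of continuous non-decreasing functions $\varphi_1,\dots,\varphi_d$, a bounded sequence of points $\beta^0,\beta^1,\dots$, and a bounded sequence of numbers $F^1,F^2,\dots$. It may be finite or infinite. Functions given on an interval are continued by constants outside it. We put

$$y_i^k=\varphi_i(\beta_i^k),\qquad\gamma_i^k=\exp(y_i^k-y_i^{k-1})-1,$$

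$$M(k,j)=F^j-F^k+\langle\gamma^k,\beta^j-\beta^k\rangle,\qquad k,j\ge1.$$

We *juxtapose* paths of equal length by writing their coordinates side by side and adding their numbers $F^k$. The quantities $M(k,j)$ then add.

**Lemma 3.** *Let a path satisfy $M(k,j)\ge0$ for all $k,j\ge1$. After a translation, let $D\subset R_+^d$ be a closed cube containing its points. There is a problem on $D$ satisfying (2), with $m=d+1$, $g_m(\alpha)=\alpha$, and*

$$f_i(x)=x_i,\qquad g_i(\alpha)=\int_0^\alpha e^{\varphi_i(s)}ds,\qquad i\le d,$$

*such that every sequence generated by (3) from $x^0=\beta^0$ satisfies*

$$\varphi_i(x_i^k)=y_i^k,\qquad \mu^k\ge F^{k+1}-F^j \tag{14}$$

*whenever the right sides are defined.*

**Proof.** Define

$$F(x)=\sup_{k\ge1}\,[F^k-\langle\gamma^k,x-\beta^k\rangle],\qquad f_m(x)=F(x)-\sum_{i\le d}x_i+c,$$

with $c$ so large that $f_m\ge0$ on $D$. The function $F$ is finite and convex, and $\Phi=F+c$. Since $M\ge0$, we have $F(\beta^k)=F^k$ and $-\gamma^k\in\partial F(\beta^k)$.

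Suppose the first relation in (14) holds for $k-1$. Then $x^k$ minimizes

$$F(x)+\sum_{i\le d}\big[g_i(x_i)\exp(-y_i^{k-1})-x_i\big].$$

The sum has gradient $\gamma^k$ at $\beta^k$, so $\beta^k$ is also a point of minimum. On the segment between two points of minimum, each convex summand is affine. Hence $g_i'(x_i^k)=g_i'(\beta_i^k)$, which completes the induction.

The same argument shows that $\beta^{k+1}$ is an admissible successor of $x^k$. Thus $\Phi(x^k)\ge F^{k+1}+c$ by (9), whereas $\inf\Phi\le F^j+c$. The lemma is proved.

**Theorem 4.** *Let $N\ge1$ and $0<\eta\le1$. There are a problem satisfying (2) and an initial point, with $m=4N+1$, $g_m(\alpha)=\alpha$, and*

$$I_i=[0,1],\qquad\varphi_i(\alpha)=\min\{\eta,12N\alpha\},\qquad i<m,$$

*for which every sequence generated by (3) has $\mu^N\ge R\eta^2/32$.*

**Proof.** Put $s=\eta/(12N)$ and group $d=4N$ coordinates into pairs, numbered $l=1,\dots,2N$. For $0\le k\le2N+1$, pair $l$ moves as follows. It alternates between $(0,s)$ and $(s,0)$ while $k<l$. It equals $(s,s)$ at $k=l$, and $(1,1)$ for $k>l$. Put $F^k=-k\eta^2/2$.

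For $k>l$, both components of $\gamma^k$ in pair $l$ vanish. For $1\le k\le l$, their sum is $2\cosh\eta-2$ or $e^\eta-1$, hence at least $\eta^2$. The sum of their absolute values is at most $3\eta$.

Each pair therefore contributes at least $-3\eta s$ to $\langle\gamma^k,\beta^j-\beta^k\rangle$. Each pair with $k\le l<j$ contributes at least $\eta^2-3\eta s$. For $j\ne k$ this gives

$$M(k,j)\ge|j-k|\,\eta^2/2-6N\eta s\ge0.$$

Lemma 3, applied on the unit cube, yields $\mu^N\ge F^{N+1}-F^{2N+1}=N\eta^2/2$. The function $f_m$ is a supremum of affine functions whose coefficients lie in $[-3,0]$. We may thus take $r_m=3d$, so that $R=16N$. The theorem is proved.

In this example $\ln\Lambda=\eta$ and $\eta_i(t)\le\eta$. Hence (5) is attained up to an absolute constant whenever $\eta\ge1/N$. The choice $\eta=(12N)^{-\nu/(1-\nu)}$ satisfies (6) with $A=1$. So the dimension-free estimate (7) has the exact order for every $\nu\le1/3$.

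**5.** The problem in Theorem 4, and its dimension, depend on $N$. We now show that the exponent cannot be increased even if the constant is allowed to depend on the whole problem. For this purpose the same coordinates must be used repeatedly.

We shall use the following consequence of a comparison of volumes.

(P) Given fewer than $k$ points of $R^{d-1}$, every ball of radius $\sigma$ contains a point at distance at least $\sigma k^{-1/(d-1)}$ from all of them.

Let $\mathbf 1=(1,\dots,1)\in R^d$, $d\ge2$, and let $z^\perp$ be the component of $z$ orthogonal to $\mathbf 1$. Given $L\ge1$, use (P) to choose $w_0,\dots,w_L\perp\mathbf 1$ of norm at most $1/(4(L+2))$, with mutual distances at least $cL^{-1-1/(d-1)}$. Set

$$z_l=\frac{l+1}{L+2}\mathbf 1+w_l,\qquad G(z)=-\langle\mathbf 1,z\rangle+\frac L2|z^\perp|^2,\qquad \pi_l=-\nabla G(z_l)=\mathbf 1-Lw_l.$$

For each $i$, the numbers $0,z_{0,i},\dots,z_{L,i},1$ increase with gaps at least $1/(2(L+2))$. Also $\pi_{l,i}\in[3/4,5/4]$ and $|G(z_l)|\le d+1$. For $l\ne l'$,

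$$G(z_{l'})-G(z_l)+\langle\pi_l,z_{l'}-z_l\rangle=\frac L2|w_{l'}-w_l|^2\ge c'L^{-1-2/(d-1)}. \tag{15}$$

A *cycle* of half-length $T$, margin $b$ and size $E$ is a path $\beta^0,\dots,\beta^{2T}=\beta^0$ in a unit cube, with all $\varphi_i$ strictly increasing on $[0,1]$, such that

- $M(k,j)\ge b$ for distinct $k,j\in\{1,\dots,T\}$;
- $M(k,j)\ge0$ for $k,j\in\{T+1,\dots,2T\}$;
- $|F^k|\le E$ and $|\langle\gamma^k,\beta^j\rangle|\le E$ for all $k,j$.

Given a first half, we can *close* it by letting $y$ return to $y^0$ in $T$ equal steps. During this return $\gamma$ is constant. We take $\beta_i^k=\varphi_i^{-1}(y_i^k)$ and $F^k=-\langle\gamma,\beta^k\rangle$, so that $M=0$ on the second half.

**Lemma 5.** *Let $0<\nu<1/3$, $2\nu/(1+\nu)<\theta\le1/2$ and $\varepsilon>0$. For all large $q$ there is a cycle of half-length at least $q^{1-\theta-\varepsilon}$, margin $1/q$ and size $q^{-\theta}$. Its dimension is independent of $q$, and the $\nu$-Hölder constants of its functions $\varphi_i$ tend to zero as $q\to\infty$.*

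**Proof.** We may take $\varepsilon$ as small as we wish. Fix $d>1+1/\varepsilon$. Constants in $O(\cdot)$ may depend on $d$, and $c_1>0$ denotes a sufficiently small constant depending on $d$.

*A) The case $\theta=1/2$.* Take $T=L=\lceil q^{1/2-\varepsilon}\rceil$ and $p=c_1q^{-1/2}$. Put

$$\beta^k=z_k,\qquad F^k=pG(z_k),\qquad y_i^k-y_i^{k-1}=\ln(1+p\pi_{k,i}).$$

These data lie on strictly increasing piecewise linear functions with slopes $O(pL)=o(1)$. By (15), the margin is at least a constant times $q^{-1+\varepsilon-1/(d-1)}$, which exceeds $1/q$ for large $q$. Closing the path gives a cycle of size $O(p)\le q^{-1/2}$.

*B) Passage from $\theta$ to $\theta'$.* Assume the lemma for $\theta$, and let

$$\max\{2\theta/3,\ 2\nu/(1+\nu)\}<\theta'<\theta.$$

Finitely many such passages reach any required exponent. Let $\varepsilon<\theta-\theta'$, so that $\varepsilon<1/6$. The hypothesis, applied with $q/2$, supplies an *inner cycle* of margin $2/q$, size $E=2q^{-\theta}$ and half-length $T\ge q^{1-\theta-\varepsilon}/2$.

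Let $L$ be an even integer of order $q^{\theta-\theta'-\varepsilon}$. Put $p=c_1q^{-\theta'}$ and $s=q^{-\sigma}$, where

$$1-\theta'/2<\sigma<\theta'/(2\nu).$$

Such a $\sigma$ exists because $\theta'>2\nu/(1+\nu)$. As $q\to\infty$,

$$L\sqrt p\to0,\quad s^{-\nu}\sqrt p\to0,\quad qs\sqrt p\to0,\quad sL\to0,\quad T\sqrt p\to\infty. \tag{16}$$

We construct an *outer path* with $d$ pairs of coordinates and $L$ periods of $T$ steps each. Write the $y$-values of pair $i$ as $(c+a,c-a)$, starting from $c=a=0$. In period $l$ put

$$h=\ln(1+p\pi_{l,i}),\qquad \bar a=\operatorname{arccosh}(1+p\pi_{l,i}),\qquad J=\lceil\bar a/h\rceil+1=O(p^{-1/2}).$$

A *climb* increases $c$ by $h$ and keeps $a=0$. A *swing* keeps $c$ fixed and changes $a$ from $0$ to $\bar a$, or back. In either case the two components of $\gamma$ are $O(\sqrt p)$ and have sum exactly $2p\pi_{l,i}$. The period consists of $J$ climbs, an even number of swings, and then $J$ or $J+1$ climbs. This is possible by (16).

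Let $c_l$ be the value of $c$ at the end of period $l$, with $c_0=0$. The $y$-values of this period lie in $[c_{l-1}+h,c_l]$, an interval of length $O(\sqrt p)$. For both coordinates of the pair, let $\varphi$ map $[z_{l,i},z_{l,i}+s]$ linearly onto this interval. Put $\varphi(z_{0,i})=0$, interpolate linearly in the gaps, and use slope $p$ on the two end intervals. This function is strictly increasing and determines the points $\beta^k$.

Over an interval of length $\tau\le1$, the increment of $\varphi$ is

$$O\big(\sqrt p\,(\min\{1,\tau/s\}+L\tau)\big)=O\big(\sqrt p\,(s^{-\nu}+L)\,\tau^\nu\big).$$

Its Hölder constant therefore tends to zero, by (16).

Put $F^k=2pG(z_l)$ in period $l$. If $k$ and $j$ lie in periods $l$ and $l'$, then

$$M(k,j)=pL|w_{l'}-w_l|^2+O(s\sqrt p), \tag{17}$$

and the error term is $o(1/q)$.

Close the outer path. During the return, $\gamma=O(\sqrt p/T)=O(p)$ and the two coordinates of each pair coincide. They differ by at most $s$ at all times. Hence all the numbers $F^k$ and $\langle\gamma^k,\beta^j\rangle$ are $O(p)$.

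Now juxtapose the outer path with two copies of the inner cycle. During the first $LT$ steps these copies run periodically, one shifted by $T$ relative to the other. Since $L$ is even, both end where they began. During the remaining $LT$ steps they stand still, with $F^k=0$. Thus $M=0$ on the second half of the resulting path.

Within each period of the first half, one inner copy traverses its first half and the other its second half. For distinct $k,j$ in the same period, (17) therefore gives $M(k,j)\ge2/q-o(1/q)$. For different periods, (15) and (17) give

$$M(k,j)\ge c''q^{-\theta+\varepsilon-1/(d-1)}-8E-o(1/q).$$

Both bounds exceed $1/q$ for large $q$. The new cycle has size $O(p)+2E\le q^{-\theta'}$ and half-length $LT\ge q^{1-\theta'-3\varepsilon}$. Since $\varepsilon$ is arbitrarily small, the lemma is proved.

**Theorem 6.** *Let $0<\nu<1/3$ and $\kappa>2\nu/(1-\nu)$. There are a problem satisfying (2) on a finite-dimensional cube, with all $g_i'$ Hölder continuous with exponent $\nu$, and an initial point, such that every sequence generated by (3) satisfies*

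$$\limsup_{k\to\infty}k^\kappa\mu^k=\infty.$$

**Proof.** Choose $\theta$ and $\varepsilon$ in Lemma 5 so that $(1+\kappa)(1-\theta-\varepsilon)>1$. Let $d$ now denote the dimension of the cycles. Their half-lengths satisfy $T^{1+\kappa}/q\to\infty$. On the first half,

$$F^{k-1}-F^k=M(k,k-1)+\langle\gamma^k,\beta^k-\beta^{k-1}\rangle\ge1/q.$$

We join infinitely many first halves, called *stages*. Stage $l$ has parameter $q_l$ and length $T_l$, and its values of $\beta$ and $F$ are multiplied by a positive number $a_l\le2^{-l}$. We choose $a_l$ first. We then take $q_l$ so large that the rescaled Hölder constants are at most $1$ and

$$a_lT_l^{1+\kappa}/q_l\ge l. \tag{18}$$

Translate $\beta$ and $y$ so that the stage starts where the preceding one ends. Translate $F$ so that its first value equals the preceding last value. Then $F^k$ is non-increasing. In stage $l$, each $\beta_i$ varies by at most $a_l$, $F$ varies by at most $2a_l$, and $|\gamma_i|\le2a_l^\nu$.

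For each $i$, we maintain the following property: distinct points $(\beta_i,y_i)$ constructed so far are strictly ordered in the same way in both coordinates, with Hölder quotient less than $2$. At any stage there are finitely many such points. The next stage lies in an arbitrarily small neighborhood of its starting point, and its own quotients are at most $1$. The property is therefore preserved if $a_{l+1}$ is small enough. Passing to the closure and interpolating linearly in the gaps gives non-decreasing $\nu$-Hölder functions $\varphi_i$.

We have $M\ge0$ within each stage. To handle different stages, we juxtapose one more coordinate, starting at $0$. In stage $l$ it takes the values

$$1-2^{1-l}+2^{-l-1}j/T_l,\qquad j=1,\dots,T_l,$$

with the constant value $\gamma=\zeta_l=\min\{\zeta_{l-1}/2,\ 2^{-l-1}/T_l\}$, where $\zeta_0=1$. These data lie on an increasing Lipschitz function $\varphi$.

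The gap between the values of this coordinate in stages $l$ and $l+1$ has length at least $2^{-l-1}$. For its numbers $F^k$, take the values of a convex piecewise linear function with slope $-\zeta_l$ in stage $l$ and corners at the midpoints of the gaps. Its contribution to $M(k,j)$ is non-negative. If one index is in stage $l$ and the other is in a later stage, the contribution is at least $b_l=2^{-l-3}\zeta_l$.

The number $b_l$ is known before the later stages are chosen. We can thus also require

$$(2+2d)\sum_{l'>l}a_{l'}^\nu\le b_l\qquad\text{for all }l.$$

Consider the contribution of the original $d$ coordinates. If $k$ is in stage $l$ and $j$ is in a later stage, replacing $j$ by the last index of stage $l$ changes this contribution by at most $b_l$ and makes it non-negative. If $j$ is in stage $l$ and $k$ is in a later stage, then $F^j\ge F^k$ and $|\langle\gamma^k,\beta^j-\beta^k\rangle|\le b_l$. In both cases the total $M(k,j)$ is non-negative.

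Apply Lemma 3, and let $k$ be step $\lfloor T_l/2\rfloor$ of stage $l$. Then $k\ge\lfloor T_l/2\rfloor$ and $\mu^k\ge a_l(T_l/2-1)/q_l$. By (18), $k^\kappa\mu^k\to\infty$ along these indices. The theorem is proved.

**6.** It remains to show that the exponent $1/3$ cannot be lowered in part B) of Theorem 2. Divergent bounded iterates of other convex minimization methods were constructed by Bolte and Pauwels [2]. In our example, the remainder in (10) drives the iterates back and forth along a segment.

**Theorem 7.** *For every $0<\nu<1/3$ there are a problem satisfying (2) on a finite-dimensional cube, with all $g_i'$ Hölder continuous with exponent $\nu$, and an initial point, such that for every sequence generated by (3) neither $x^k$ nor $g_1'(f_1(x^k))$ converges.*

**Proof.** Choose a small $\varepsilon>0$ with

$$(1/2-2\varepsilon)(1+1/\nu)>2+3\varepsilon. \tag{19}$$

We juxtapose two paths. For convenience their indices start at a large power of $8$.

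*A) An auxiliary path.* Let $d\ge1+2/\varepsilon$. By (P), choose successively $w^k\perp\mathbf 1$ in $R^d$ with

$$|w^k|\le(\varepsilon/8)k^{-1-\varepsilon},\qquad |w^k-w^j|\ge ck^{-1-3\varepsilon/2}\quad(j<k).$$

For $t>0$ and $w\perp\mathbf 1$, define the convex function

$$G(-t\mathbf 1+w)=\frac{d\,t^{2+1/\varepsilon}}{2+1/\varepsilon}+\frac12|w|^2.$$

Put

$$\beta^k=-k^{-\varepsilon}\mathbf 1+w^k,\qquad F^k=G(\beta^k),\qquad\gamma^k=-\nabla G(\beta^k)=k^{-1-\varepsilon}\mathbf 1-w^k.$$

The increments of $\beta_i^k$, and the increments $\ln(1+\gamma_i^k)$ of $y_i^k$, are positive and of exact order $k^{-1-\varepsilon}$. So these data lie on increasing Lipschitz functions $\varphi_i$.

Both terms of $G$ contribute non-negatively to $M(k,j)$. The quadratic term contributes $|w^k-w^j|^2/2$. Write $K=\min\{k,j\}$. By homogeneity and strict convexity, the first term contributes at least $cK^{-1-2\varepsilon}$ when $\max\{k,j\}\ge2K$. Hence, for $k\ne j$ and some $c>0$,

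$$M(k,j)\ge\begin{cases}cK^{-2-3\varepsilon},&\max\{k,j\}<2K,\\ cK^{-1-2\varepsilon},&\max\{k,j\}\ge2K.\end{cases} \tag{20}$$

*B) A divergent path in $R^4$.* All four coordinates use the Cantor function $\chi$ of the symmetric Cantor set with ratio $2^{-1/\nu}$. It is $\nu$-Hölder and satisfies $\chi(1-t)=1-\chi(t)$. The preimage of an open dyadic interval of length $\rho$ has diameter at most $\rho^{1/\nu}$.

Divide the indices into phases $N<k\le8N$, where $N$ runs through the powers of $8$. For a given phase put $\xi=N^{-1-3\varepsilon}$. Let $\rho$ be a power of $1/2$ of order $N^{-1/2+2\varepsilon}$, so that $\xi=o(\rho^2)$.

Starting from $y=(c,c,1-c,1-c)$, an upward *double step* with parameter $h\ge0$ visits

$$(c+h+a,\ c+h-a,\ 1-c-h+b,\ 1-c-h-b)$$

and then $(c+2h,c+2h,1-c-2h,1-c-2h)$. We call $c+h$ and $c+2h$ the *centers* of these two states. The numbers $a,b\ge0$ are determined by

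$$ab=0,\qquad e^h\cosh a-e^{-h}\cosh b=\xi.$$

They are $O(\sqrt{h+\xi})$, and both vanish when $h=h_0:=\operatorname{arsinh}(\xi/2)$. With $v=(1,1,-1,-1)$, both steps have $\langle\gamma,v\rangle=2\xi$. Exchanging the two pairs defines downward double steps, for which $\langle\gamma,v\rangle=-2\xi$.

Let $\Delta(c)$ be the distance from $c$ to the multiples of $\rho$. Fix a small absolute constant $c_2>0$. We allow $h=h_0$ everywhere. Where $c_2\Delta(c)^2\ge h_0$, we also allow every $h\in[0,c_2\Delta(c)^2]$. In the latter case $h+a+b<\Delta(c)$, so the perturbations $a,b$ do not move a coordinate out of its open dyadic interval.

Choose $t^k$ such that $\chi(t^k)$ is the center of state $k$. By the properties of $\chi$, the points $\beta^k$ can be chosen with

$$\beta^k=(0,0,1,1)+t^kv+O(\rho^{1/\nu}),\qquad\text{while }\gamma^k=O(\rho). \tag{21}$$

Successive phases move the center alternately from $1/3$ to $2/3$ and back, using only double steps of the corresponding direction. At these two values $\Delta=\rho/3$, so $h=0$ is allowed. In each phase we use $h=0$ until time $2N$. We then move with $h=\max\{h_0,c_2\Delta(c)^2\}$, shortening the last double step so as to arrive exactly. The shortened step is allowed because $\Delta\ge\rho/4$ there. We use $h=0$ for the rest of the phase.

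To count the steps, consider one dyadic interval of length $\rho$. The region $\Delta\le\sqrt{h_0}$ takes $O(h_0^{-1/2})$ steps. Each nonempty region $2^l\sqrt{h_0}\le\Delta\le2^{l+1}\sqrt{h_0}$, $l\ge0$, takes $O(2^{-l}h_0^{-1/2})$ steps. The whole movement thus takes

$$O(\rho^{-1}\xi^{-1/2})=O(N^{1-\varepsilon/2})$$

steps, and it ends before time $4N$.

In phase $N$ put $F^k=\ell_N(t^k)$, where $\ell_N$ is affine with slope $-\langle\gamma^k,v\rangle=\mp2\xi$. Choose the additive constants so that consecutive functions $\ell_N$ agree at the common waiting point, which is $\chi^{-1}(1/3)$ or $\chi^{-1}(2/3)$. The slopes decrease geometrically in absolute value, so the $F^k$ are bounded.

Let $k$ and $j$ lie in phases $N$ and $N'$. By (19) and (21),

$$M(k,j)=\ell_{N'}(t^j)-\ell_N(t^j)+o(K^{-2-3\varepsilon}).$$

The difference of the two affine terms is always $O(K^{-1-3\varepsilon})$. It vanishes if $\max\{k,j\}<2K$. Indeed, in that case $N/2<j<16N$, so $j$ lies in phase $N$ or in a waiting period adjoining it.

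Comparison with (20) shows that the juxtaposed path has $M\ge0$, provided the initial index is large enough. List the four Cantor coordinates first and apply Lemma 3. By (14), $\ln g_1'(x_1^k)$ takes each of the values $1/3$ and $2/3$ infinitely often. Hence neither this sequence nor $x^k$ converges. The theorem is proved.

**Remark.** The functions $g_i$ in Theorem 7 are not all strictly convex, so the example concerns the convergence of weights in Theorem 2 B), not part C). For Hölder exponent exactly $1/3$, Theorem 1 gives the rate $O(1/k)$, but we do not know whether the weights always converge.
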